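# Policy Optimization in Output-Feedback Robust Control: Global Convergence of a Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy optimization for $\mathcal H_\infty$ control is nonsmooth and nonconvex. Watanabe, Liao and Zheng showed that the subgradient method finds an $\epsilon$-stationary static output-feedback gain in $\mathcal O(\epsilon^{-4})$ iterations, provided that the cost stays bounded along the run. We remove this proviso and strengthen the conclusion to global optimality. From any stabilizing gain, a scaled and averaged subgradient method over policies with $\mathcal O(\log(1/\epsilon))$ steps of memory comes within $\epsilon$ of the best *dynamic* output-feedback cost in $\mathcal O(\epsilon^{-2})$ iterations. The method is deterministic, every iterate is stabilizing, and the bound holds for the last iterate. The proof rests on a global weak convexity inequality and a weak Polyak–Łojasiewicz (PL) inequality that does not require state measurements. For the original static iteration, we obtain $\mathcal O(\epsilon^{-3})$ without the proviso.

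## I. Introduction

A feedback controller must tolerate disturbances that its designer cannot predict. $\mathcal H_\infty$ control formalizes this requirement by minimizing the worst-case energy gain of the closed loop. Local search over controller parameters is a well-established way to do so [2], but the cost is nonsmooth and its domain is open and nonconvex.

Watanabe, Liao and Zheng [1] proved that the static output-feedback cost is weakly convex on convex subsets of its sublevel sets. Adapting [3], they obtained an $\mathcal O(\epsilon^{-4})$ stationarity bound for the subgradient method, assuming bounded costs along the iterates. This exponent is optimal for general weakly convex functions in high dimension [4].

Global guarantees are better understood for state feedback, where stationary points are optimal [5], [1]. Wang and Tang [6] reach an objective gap $\epsilon$ in that case with $\widetilde{\mathcal O}(n_un_x\epsilon^{-3})$ cost evaluations. General results on hidden convexity [7], [8] assume an invertible, well-conditioned change of variables, and dynamic controllers have redundant parameters that can degenerate. Tang and Zheng [9] showed that *nondegenerate* stationary output-feedback controllers are optimal in continuous time. Soleymani and Jaillet [10] made this quantitative on compact sets of nondegenerate certificates, without showing that an algorithm remains in such a set.

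For the smooth LQG cost, policies built from input–output histories are studied in [11], which obtains stationarity, and in [12], which obtains gradient dominance using a plant-dependent projector. A globally convergent LQG method in an infinite-dimensional controller space appears in [13]. We know of no published global rate for a subgradient method in output-feedback $\mathcal H_\infty$ policy optimization that is free of assumptions on the iterates.

This paper proves such a rate. It makes three contributions.

1. **Global weak convexity.** We prove a weak convexity inequality between any two stabilizing policies, even in different connected components, with explicit constants (Theorem 1).
2. **A weak PL inequality for output feedback.** One fixed transfer matrix $\Pi$ supplies the descent direction $-K\Pi$ at every suboptimal policy $K$ (Theorem 2). No nondegeneracy assumption is needed.
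3. **The subgradient method.** With logarithmic memory, $\mathcal O(\epsilon^{-2})$ subgradients suffice for global $\epsilon$-optimality (Theorem 3). With static gains, the unmodified iteration of [1] stays stabilizing and reaches $\epsilon$-stationarity in $\mathcal O(\epsilon^{-3})$ steps (Theorem 4).

Section II sets up the problem, Section III studies the landscape, and Section IV analyzes the algorithms. Section V gives two examples and Section VI concludes.

## II. Preliminaries and Problem Statement

### A. $\mathcal H_\infty$ optimization with finite-memory policies

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad y_k=Cx_k,$$
where $x_k,u_k,y_k$ have dimensions $n_x,n_u,n_y$ and all initial conditions are zero. The cost of a controller is the $\ell_2$ gain from $w$ to $(Q^{1/2}x,R^{1/2}u)$. We write $J^\star$ for its infimum over **all** finite-dimensional, internally stabilizing, linear time-invariant output-feedback controllers.

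**Assumption 1.** $B_w$ and $C$ have full row rank, $R\succ0$, $Q\succeq0$, and $(Q,A)$ has no unobservable eigenvalue on the unit circle.

This is weaker than the assumption in [1], where $Q\succ0$. It also covers additive sensor noise, which can be appended to the state with zero dynamics and zero weight.

A policy with memory $N$ is
$$u_k=\sum_{i=0}^NU_iy_{k-i}+\sum_{i=1}^NV_iu_{k-i}.$$
It is a static gain acting on a stored history, and $N=0$ is the class studied in [1]. With $\lambda$ denoting the unit delay, we identify the policy with the polynomial
$$K(\lambda)=\Big[-\sum_{i=0}^NU_i\lambda^i,\quad I-\sum_{i=1}^NV_i\lambda^i\Big].$$

For a real matrix power series $F=\sum_iF[i]\lambda^i$, let $[F]_N$ be its truncation to degree $N$. Let $\|F\|_\infty=\sup_{|\lambda|<1}\|F(\lambda)\|$, where $\|\cdot\|$ is the spectral norm. Put $\iota=[0,\ I_{n_u}]^{\mathsf T}$. Policies satisfy $K[0]\iota=I$, so their differences form the space
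$$\mathcal T_N=\{\Gamma:\deg\Gamma\le N,\ \Gamma[0]\iota=0\},\qquad\langle G,\Gamma\rangle=\sum_i\operatorname{Tr}\big(G[i]^{\mathsf T}\Gamma[i]\big).$$

Define
$$E=[\,I-\lambda A,\ -\lambda B\,],\quad S=\operatorname{diag}(C,I),\quad W=\operatorname{diag}(Q^{1/2},R^{1/2}),\quad\Phi_K=\begin{bmatrix}E\\KS\end{bmatrix}.$$
The closed loop reads $\Phi_K(x,u)=(\lambda B_ww,0)$. We have $\det\Phi_K(0)=1$, and $z\neq0$ is a closed-loop eigenvalue exactly when $\Phi_K(1/z)$ is singular. Hence $K$ is internally stabilizing exactly when $\Phi_K$ is invertible on $|\lambda|\le1$.

Let $\mathcal K_N$ be the set of stabilizing policies with memory $N$. For $K\in\mathcal K_N$, partition $\Phi_K^{-1}=[X_K,\ Y_K]$. Then
$$EX_K=I,\qquad X_KE+Y_KKS=I,\tag{1}$$
and the cost is
$$J(K)=\|WX_KB_w\|_\infty\ge J^\star.$$
We write $\mathcal K_N^\nu=\{K\in\mathcal K_N:J(K)\le\nu\}$, and $\partial J(K)\subset\mathcal T_N$ for the Clarke subdifferential. Padding with zeros embeds $\mathcal K_N$ in $\mathcal K_{N+1}$.

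**Assumption 2.** A stabilizing policy $K_0$ with some memory $N_0\ge0$ is given.

### B. Problem statement

A stationary static gain can be arbitrarily far from $J^\star$, and so can the best static gain (Example 1). We therefore ask two questions.

1. Does memory turn approximate stationarity into a certificate of global near-optimality?
2. Can a method that accesses the plant only through subgradients of $J$ approach $J^\star$ while remaining stabilizing?

## III. Weak Convexity and the Weak PL Property

### A. Basic estimates

Let $\dagger$ denote the pseudoinverse, and put
$$\sigma=\min_{|\lambda|=1}\sigma_{\min}\begin{bmatrix}W/\|B_w^\dagger\|\\E(\lambda)\end{bmatrix}.$$
A null vector $(x,u)$ of this matrix satisfies $u=0$, $Qx=0$ and $x=\lambda Ax$. Thus $\sigma>0$ by Assumption 1. For a level $\nu>0$, define
$$\chi=\frac{1+\nu}{\sigma},\quad a=\|S\|\|S^\dagger\|(1+\chi\|E\|_\infty),\quad b=\max\{1,\chi\|W\|\|B_w\|\},\quad L=2ab.\tag{2}$$
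These constants do not depend on $N$, and $a,b\ge1$.

**Lemma 1.** If $K\in\mathcal K_N^\nu$, then $\|X_K\|_\infty\le\chi$ and $\|S\|\|Y_KK\|_\infty\le a$.

*Proof.* Since $B_wB_w^\dagger=I$, we have $\|WX_K\|_\infty\le\nu\|B_w^\dagger\|$. Together with $EX_K=I$, this gives $\sigma\|X_K(\lambda)\|\le\nu+1$ on the unit circle, and hence on the disc. The second bound follows from $Y_KK=(I-X_KE)S^\dagger$. ∎

The cost thus controls the product $Y_KK$. It need not control $Y_K$, because $K$ may have a nearly singular left factor. This is why our main algorithm updates $K$ multiplicatively.

**Lemma 2.** Let $K\in\mathcal K_N^\nu$, $\Gamma\in\mathcal T_N$, $K'=K+\Gamma$ and $H=Y_K\Gamma S$. Then $\Phi_{K'}=\Phi_K(I+H)$, and the following hold.

1. If $\|H\|_\infty\le\frac12$, then $K'\in\mathcal K_N$ and $[X_{K'},Y_{K'}]=(I+H)^{-1}[X_K,Y_K]$. Moreover,
$$\|(I+H)^{-1}-I\|_\infty\le2\|H\|_\infty,\qquad J(K')\le J(K)+2b\|H\|_\infty.$$
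2. For every $G\in\partial J(K)$, with no restriction on the size of $\Gamma$,
$$J(K)+\langle G,\Gamma\rangle\le\|W(I-H)X_KB_w\|_\infty,\qquad|\langle G,\Gamma\rangle|\le b\|H\|_\infty.\tag{3}$$

*Proof.* The factorization follows from $\Phi_KY_K=[0,\ I]^{\mathsf T}$. Part 1 follows from the Neumann series and Lemma 1.

The map $K\mapsto WX_KB_w$, with values in the Banach space of continuous matrix functions on the closed disc, is continuously differentiable. Its derivative is $\Gamma\mapsto-WHX_KB_w$. By the chain rule [14, Th. 2.3.10], $\langle G,\Gamma\rangle=\zeta(-WHX_KB_w)$ for a subgradient $\zeta$ of the norm at $WX_KB_w$. Convexity of the norm gives the first inequality in (3). Applying it to $\pm\Gamma$ and using the triangle inequality gives the second. ∎

### B. Global weak convexity

**Theorem 1 (Weak convexity).** For all $K,K'\in\mathcal K_N^\nu$ and $G\in\partial J(K)$,
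$$J(K')\ge J(K)+\langle G,K'-K\rangle-b\,\|Y_K(K'-K)S\|_\infty^2.\tag{4}$$
For $N=0$, the set $\mathcal K_0^\nu$ is compact, $\|G\|_F\le L/2$, and
$$J(K')\ge J(K)+\langle G,K'-K\rangle-\tfrac{L^2}{4}\|K'-K\|_F^2.\tag{5}$$

*Proof.* Put $H=Y_K(K'-K)S$. The factorization in Lemma 2 gives $X_K=(I+H)X_{K'}$, so
$$(I-H)X_K=X_{K'}-H^2X_{K'}.$$
Substituting this in (3) proves (4).

For $N=0$ we have $Y_K=Y_KK\iota$, so $\|Y_K\Gamma S\|_\infty\le a\|\Gamma\|_F$. This gives $\|G\|_F\le ab$. It also gives (5), since $a^2b\le L^2/4$. The set $\mathcal K_0^\nu$ is bounded because $U_0C$ is a block of $X_K(0)$. It is closed because Lemma 2 shows that every static gain within distance $r\le1/(2a)$ of it is stabilizing, with cost at most $\nu+Lr$. ∎

Inequality (5) implies [1, Th. 1]. It remains valid when the segment from $K$ to $K'$ contains destabilizing gains.

### C. Stationary points and the weak PL property

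**Lemma 3.** Under Assumptions 1 and 2, there is a real rational square matrix $\Pi$, with no poles in $|\lambda|\le1$ and with $\Pi[0]\iota=0$, such that
$$\|W(I+Y_KK\Pi S)X_KB_w\|_\infty\le J^\star\qquad\text{for all }N\text{ and all }K\in\mathcal K_N.$$

The proof is in Appendix A. It uses the affine structure of achievable closed loops, which goes back to Youla et al. [15]. The matrix $\Pi$ is a parallel projection, in the sense of [16], associated with an optimal loop. What matters here is that the same $\Pi$ serves every $K$.

The direction $K\Pi$ generally has infinite memory, so we introduce weights to control truncation. Fix a nondecreasing sequence with $\omega_0=1$ and $\omega_{i+j}\le\omega_i\omega_j$. The norm $|F|=\sum_i\omega_i\|F[i]\|$ is submultiplicative, does not increase under truncation, and satisfies
$$\|F\|_\infty\le|F|,\qquad\|F-[F]_N\|_\infty\le|F|/\omega_{N+1}.$$
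Let $\mathcal M$ be the Hilbert space of square series $\Delta$ of size $n_y+n_u$ with $\Delta[0]\iota=0$ and
$$\|\Delta\|_\omega^2=\sum_{i\ge0}(i+1)(i+2)\,\omega_i^2\,\|\Delta[i]\|_F^2<\infty.$$
Cauchy–Schwarz gives $|\Delta|\le\|\Delta\|_\omega$. We choose the weights so that
$$D:=\|\Pi\|_\omega<\infty.$$
The coefficients of $\Pi$ decay geometrically. Hence $\omega_i=\exp(i^\theta)$ with $0<\theta<1$ works for every plant, and $\omega_i=q^i$ works when $q>1$ is smaller than the modulus of every pole of $\Pi$.

**Definition 1 (Scaled subgradient).** For $K\in\mathcal K_N$ and $G\in\partial J(K)$, the scaled subgradient is the element $g\in\mathcal M$ with
$$\langle g,\Delta\rangle_\omega=\langle G,[K\Delta]_N\rangle\qquad\text{for all }\Delta\in\mathcal M.$$

Explicitly, $g$ has degree at most $N$ and
$$g[j]=\frac{1}{(j+1)(j+2)\,\omega_j^2}\sum_{i=j}^NK[i-j]^{\mathsf T}G[i],$$
except that the last $n_u$ columns of $g[0]$ are set to zero. Computing $g$ from $K$ and $G$ requires no plant data.

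We measure the effect of truncation by
$$\delta(K)=\|S\|\,\|Y_K\|_\infty\,|K|\,/\,\omega_{N+1}.$$
For $K\in\mathcal K_N^\nu$ and any square series $F$ with $|F|<\infty$, the tail bound above and Lemma 1 give
$$\|Y_K(KF-[KF]_N)S\|_\infty\le\delta(K)|F|,\qquad\|Y_K[KF]_NS\|_\infty\le(a+\delta(K))|F|.\tag{6}$$

**Theorem 2 (Weak PL inequality).** Under Assumptions 1 and 2, every scaled subgradient $g$ at $K\in\mathcal K_N^\nu$ satisfies $\|g\|_\omega\le b(a+\delta(K))$ and
$$J(K)-J^\star\le\langle g,\Pi\rangle_\omega+bD\,\delta(K)\le D\|g\|_\omega+bD\,\delta(K).\tag{7}$$

*Proof.* The norm bound follows from the second inequalities in (3) and (6). Now take $\Gamma=-[K\Pi]_N$ in (3). By (6) and Lemma 3,
$$J(K)-\langle g,\Pi\rangle_\omega\le\|W(I+Y_K[K\Pi]_NS)X_KB_w\|_\infty\le J^\star+b\,\delta(K)|\Pi|.$$
Since $|\Pi|\le D$, this proves (7). ∎

In particular, when $\omega_N\to\infty$, every policy with $J(K)>J^\star$ is nonstationary once it is padded with enough zeros. This applies to the spurious local minima and saddle points exhibited in [1].

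## IV. The Subgradient Method

### A. The scaled and averaged iteration

Fix a memory $N\ge N_0$ and a step size $\alpha>0$. At iteration $t$, take any $G_t\in\partial J(K_t)$, form its scaled subgradient $g_t$, and set
$$K_{t+1}=K_t-\alpha\,[K_t\bar g_t]_N,\qquad\bar g_t=\frac{g_0+\dots+g_t}{t+1}.\tag{8}$$
Each iteration uses one subgradient and two polynomial products. It needs no cost values, line search or stability test.

Our analysis borrows from averaging schemes with last-iterate guarantees in convex optimization [17], [18]. The idea of letting an online learner choose the increments is from [19]. Momentum for weakly convex functions is analyzed in [20], [21]. The new ingredient is that (7) gives the learner a fixed comparator, although the policy moves through a nonconvex set.

### B. Non-asymptotic convergence guarantees

From now on, the constants (2) are taken at the level $\nu=J(K_0)+2$.

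**Theorem 3 (Global convergence).** Let Assumptions 1 and 2 hold. Fix $\beta>0$ and put
$$\Lambda=\sqrt{D^2+\beta^2L^2},\qquad c_0=\|S\|\,\|Y_{K_0}\|_\infty\,|K_0|.$$
Let $T\ge1$, $\alpha=\beta/\sqrt{T+1}$ and $N\ge N_0$ satisfy
$$180\,\alpha L^2\log(eT)\le1,\qquad\omega_{N+1}\ge c_0\sqrt{T+1}\,(eT)^{15a\Lambda}.\tag{9}$$
Then, for every choice of subgradients, the iterates $K_0,\dots,K_T$ of (8) are stabilizing and satisfy $J(K_t)\le J(K_0)+1$. Moreover,
$$\boxed{\,J(K_T)-J^\star\le\frac{D^2+\beta^2L^2}{\beta\sqrt{T+1}}\,}$$

Neither condition in (9) involves the iterates. The first holds for all large $T$, and the second only asks that $\omega_{N+1}$ exceed a fixed polynomial in $T$. This gives the following consequence.

**Corollary 1.** With weights $\omega_i=q^i$ as above, iteration (8) attains $J(K_T)\le J^\star+\epsilon$ with
$$T=\mathcal O(\epsilon^{-2}),\qquad N=\mathcal O(\log(1/\epsilon)).$$
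The plant-independent choices $\omega_i=e^{\sqrt i}$, $\beta=1$ and $N=N_0+\lceil\log^3T\rceil$ give $J(K_T)-J^\star\le(D^2+L^2)/\sqrt{T+1}$ for all sufficiently large $T$.

If the controller must remain static, the guarantee of [1] can still be improved without changing its iteration. For $K\in\mathcal K_0^\nu$ and $\rho\ge L^2$, define the Moreau envelope
$$J_\rho(K)=\min_{K'\in\mathcal K_0}\Big\{J(K')+\frac\rho2\|K'-K\|_F^2\Big\}.$$
A minimizer $\hat K$ exists and lies in the compact set $\mathcal K_0^\nu$. It satisfies $\rho(K-\hat K)\in\partial J(\hat K)$, and it is unique by (5). The quantity $\rho\|K-\hat K\|_F$ is the stationarity measure $\|\nabla J_\rho(K)\|_F$ used in [1].

**Theorem 4 (Static gains).** Let Assumptions 1 and 2 hold with $N=N_0=0$, and fix $\rho\ge L^2$. Suppose $\alpha L^2\le1$ and $\rho\alpha^2L^2(T+1)\le1$. Then the iterates $K_{t+1}=K_t-\alpha G_t$, with $G_t\in\partial J(K_t)$, are stabilizing and satisfy $J(K_t)\le J(K_0)+1$ for $t\le T+1$. Moreover,
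$$\min_{t\le T}\rho\|K_t-\hat K_t\|_F\le c\Big(\sqrt\alpha+\frac1{\alpha(T+1)}\Big),$$
where $c$ depends only on the problem data, $K_0$ and $\rho$. Taking $\alpha=(T+1)^{-2/3}$ gives complexity $\mathcal O(\epsilon^{-3})$.

The proof is in Appendix B. Since $c$ depends on the plant, this does not conflict with the dimension-free lower bound of [4].

### C. Proof of Theorem 3

We first estimate one multiplicative step, using a subgradient at its endpoint.

**Lemma 4.** Let $K\in\mathcal K_N^{\nu-1}$ with $\delta(K)\le1$. Let $\Delta\in\mathcal M$ satisfy $r:=\|\Delta\|_\omega\le1/(2L)$, and put $K'=[K(I+\Delta)]_N$. Then $K'\in\mathcal K_N^\nu$ and $\delta(K')\le e^{5ar}\delta(K)$. Every scaled subgradient $g'$ at $K'$ satisfies
$$J(K')\le J(K)+\langle g',\Delta\rangle_\omega+5L^2r^2.$$

*Proof.* Put $\Gamma=[K\Delta]_N$ and $H=Y_K\Gamma S$. By (6), $\|H\|_\infty\le2ar\le\frac12$. Lemma 2 shows that $K'$ is stabilizing and that $J(K')\le J(K)+4abr\le\nu$. It also gives $\|Y_{K'}\|_\infty\le(1+4ar)\|Y_K\|_\infty$. Since $|K'|\le(1+r)|K|$, the bound on $\delta(K')$ follows.

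From $Y_{K'}=(I+H)^{-1}Y_K$ and (6),
$$\|Y_{K'}[KF]_NS\|_\infty\le4a|F|.\tag{10}$$
Let $G'\in\partial J(K')$ generate $g'$. Apply (4) with base point $K'$, and use (10) with $F=\Delta$:
$$J(K')\le J(K)+\langle G',\Gamma\rangle+16a^2br^2.$$
Next, $[K'\Delta]_N=\Gamma+[K\Delta^2]_N$. By (3) at $K'$ and (10) with $F=\Delta^2$,
$$\langle G',\Gamma\rangle=\langle g',\Delta\rangle_\omega-\langle G',[K\Delta^2]_N\rangle\le\langle g',\Delta\rangle_\omega+4abr^2.$$
Finally, $16a^2b+4ab\le5L^2$. ∎

Write
$$d_t=J(K_t)-J^\star,\qquad\delta_t=\delta(K_t),\qquad v_t=\alpha\sum_{s<t}g_s.$$
Then $v_0=0$, $v_{t+1}=v_t+\alpha g_t$, and $K_t=[K_{t-1}(I-v_t/t)]_N$ for $t\ge1$. We prove by induction on $t\le T$ that
$$K_t\in\mathcal K_N^{\nu-1},\qquad\delta_t\le(T+1)^{-1/2},\qquad\|v_{t+1}\|_\omega\le3\Lambda.\tag{11}$$
By Theorem 2, $\|g_t\|_\omega\le L$ whenever $K_t\in\mathcal K_N^\nu$ and $\delta_t\le1$. Thus (11) holds at $t=0$, by (9) and $\|v_1\|_\omega\le\alpha L\le\Lambda$. Now let $1\le t\le T$, and assume (11) at all earlier indices.

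*Step 1: stability and truncation.* For $1\le s\le t$ we have $\|v_s/s\|_\omega\le\alpha L\le1/(2L)$, so Lemma 4 applies to each of these steps. It gives $K_t\in\mathcal K_N^\nu$ and
$$\delta_t\le\delta_0\exp\Big(5a\sum_{s=1}^t\frac{3\Lambda}{s}\Big)\le\frac{c_0(eT)^{15a\Lambda}}{\omega_{N+1}}\le(T+1)^{-1/2}.$$
Hence $\|g_t\|_\omega\le L$. Lemma 4 also gives
$$d_s\le d_{s-1}-\frac{\langle g_s,v_s\rangle_\omega}{s}+\frac{5L^2\|v_s\|_\omega^2}{s^2},\qquad1\le s\le t.\tag{12}$$
For every $P\in\mathcal M$ and $0\le s\le t$, expanding the square yields
$$\langle g_s,P-v_s\rangle_\omega\le\frac{\|v_s-P\|_\omega^2-\|v_{s+1}-P\|_\omega^2}{2\alpha}+\frac{\alpha L^2}{2}.\tag{13}$$

*Step 2: the cost level.* Insert (13) with $P=0$ into (12), and use $5L^2\le1/(2\alpha)$:
$$d_s+\frac{\|v_{s+1}\|_\omega^2}{2\alpha s}\le d_{s-1}+\Big(\frac1s+\frac1{s^2}\Big)\frac{\|v_s\|_\omega^2}{2\alpha}+\frac{\alpha L^2}{2s}.$$
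For $s=1$, the middle term on the right is at most $\alpha L^2$. For $s\ge2$, we have $1/s+1/s^2\le1/(s-1)$. The inequalities therefore telescope to
$$d_t\le d_0+\alpha L^2+\tfrac12\alpha L^2\log(eT)\le d_0+1.$$
Thus $K_t\in\mathcal K_N^{\nu-1}$.

*Step 3: the optimality gap.* Multiply (12) by $s$ and add the first inequality of (7) at $K_s$:
$$(s+1)d_s-sd_{s-1}\le\langle g_s,\Pi-v_s\rangle_\omega+\frac{5L^2\|v_s\|_\omega^2}{s}+bD\delta_s.$$
For $s=0$, (7) reads $d_0\le\langle g_0,\Pi-v_0\rangle_\omega+bD\delta_0$. Summing over $0\le s\le t$ and using (13) with $P=\Pi$ gives
$$(t+1)d_t+\frac{\|v_{t+1}-\Pi\|_\omega^2}{2\alpha}\le\frac{D^2+\beta^2L^2}{2\alpha}+45L^2\Lambda^2\log(eT)+bD\sqrt{T+1}.$$
The first term on the right equals $\Lambda^2/(2\alpha)$. The second is at most $\Lambda^2/(4\alpha)$ by (9). Since $b\le L/2$, the third is at most $D\beta L/(2\alpha)\le\Lambda^2/(4\alpha)$. Therefore
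$$(t+1)d_t+\frac{\|v_{t+1}-\Pi\|_\omega^2}{2\alpha}\le\frac{\Lambda^2}{\alpha}.\tag{14}$$
Since $d_t\ge0$, we obtain $\|v_{t+1}\|_\omega\le D+\sqrt2\,\Lambda\le3\Lambda$. This closes the induction. Taking $t=T$ in (14) proves the stated bound. ∎

## V. Examples

Both examples can be checked by hand.

**Example 1 (Memory is necessary).** Let $h\ge1$, $Q=I$, $R=1$, $y=x^{(1)}$, and
$$x^{(1)}_{k+1}=w_k^{(1)},\qquad x^{(2)}_{k+1}=x_k^{(1)}+w_k^{(2)}/h,\qquad x^{(3)}_{k+1}=h\big(x_k^{(2)}+u_k\big)+w_k^{(3)}.$$
Every static policy $u=\kappa y$ is stabilizing. Its transfer function from $w^{(1)}$ to $x^{(3)}$ is $h\lambda^2(\lambda+\kappa)$, so its cost is at least $h$.

Under $u_k=-y_{k-1}$, the closed-loop transfer matrix has squared Frobenius norm $5+h^{-2}$ at every frequency. Hence $J^\star\le\sqrt6$. No method confined to static gains can get below $h$, whereas (8), started from $u=0$, reaches $\sqrt6+\epsilon$.

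**Example 2 (The direction $K\Pi$).** Consider the scalar example of [1], with $x_{k+1}=x_k+u_k+w_k$, $y=x$ and $Q=R=1$. The policy $u=-x$ is optimal. Its closed loop is $X^\star=(1,-1)^{\mathsf T}$, and we may take $\Pi=X^\star E$. For a stabilizing gain $K=[-\kappa,\ 1]$, the policy $K-\tau K\Pi$ is
$$u_k=\kappa x_k-\tau(1+\kappa)(x_k-x_{k-1}-u_{k-1}).$$
Along this line, $\det\Phi=1-(1+\kappa)\lambda$ does not depend on $\tau$, and the closed loop is $(1-\tau)X_K+\tau X^\star$. The cost is therefore convex along the line and optimal at $\tau=1$.

## VI. Conclusion

A scaled and averaged subgradient method solves discrete-time output-feedback $\mathcal H_\infty$ control to global accuracy $\epsilon$ in $\mathcal O(\epsilon^{-2})$ iterations, through stabilizing policies of logarithmic memory. For static gains, the boundedness hypothesis of [1] is unnecessary and the exponent improves from four to three.

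The constants depend on the plant, and in particular $D$ depends on how fast an optimal closed loop decays. We do not claim that either exponent is optimal. It remains open here whether a comparable global guarantee holds with a controller order independent of $\epsilon$.

## Appendix

### A. Proof of Lemma 3

We use the following result of [22]. Consider a stabilizable and detectable discrete-time plant of order $n_x$ with no feedthrough from $u$ to $y$. If some internally stabilizing controller achieves a closed-loop norm below $\gamma$, then one of order at most $n_x$ does. Assumption 2 implies stabilizability and detectability, so the result applies.

For each $j\ge1$, choose such a controller with cost below $J^\star+1/j$ and transfer function $\mathcal C_j(\lambda)$. Let $X_j$ be its closed-loop map from the right-hand side $f$ of $E(x,u)=f$ to $(x,u)$. Then
$$X_j=C_j(I-\lambda A_j)^{-1}B_j,$$
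where $A_j$ is Schur stable of size at most $2n_x$.

Near $\lambda=0$, the identities (1) hold with $K=[-\mathcal C_j,\ I]$. Since $S(I-S^\dagger S)=0$, they give
$$EX_j=I,\qquad(I-X_jE)(I-S^\dagger S)=0.\tag{15}$$
These extend to the closed disc by analyticity. The argument of Lemma 1 then bounds $\|X_j\|_\infty$ uniformly in $j$.

By Montel's theorem, a subsequence converges locally uniformly in the open disc to a bounded analytic function $X^\star$. The limit satisfies (15) and $\|WX^\star B_w\|_\infty\le J^\star$.

The Taylor coefficients converge as well, so those of $X^\star$ are real. The block Hankel matrix of each $X_j$ has rank at most $2n_x$. Vanishing of minors passes to the limit, so the same rank bound holds for $X^\star$. By Kronecker's theorem, $X^\star$ is rational. Being bounded in the open disc, it has no pole in the closed disc.

Define $\Pi=SX^\star ES^\dagger$. Since $E(0)=[I,\ 0]$ and $S^\dagger=\operatorname{diag}(C^\dagger,I)$, we have $\Pi[0]\iota=0$. Multiplying the second identity in (15) on the left by $S$ shows that $\Pi S=SX^\star E$. For any $K\in\mathcal K_N$, (1) and (15) now give
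$$Y_KK\Pi SX_K=(Y_KKS)\,X^\star\,(EX_K)=(I-X_KE)X^\star=X^\star-X_K.$$
Hence $(I+Y_KK\Pi S)X_K=X^\star$, which proves the lemma. ∎

### B. Proof of Theorem 4

Write $\varphi_t=J_\rho(K_t)$, $r_t=\|K_t-\hat K_t\|_F$ and $\epsilon_t=\rho r_t$.

*Stability.* We follow the envelope argument of [3], keeping the nonnegative term $J(K_t)-\varphi_t$. If $K_t\in\mathcal K_0^\nu$, then Theorem 1 and $\rho\ge L^2$ give
$$\frac{Lr_t}{2}\ge\langle G_t,K_t-\hat K_t\rangle\ge J(K_t)-\varphi_t+\frac{\rho r_t^2}{4}.$$
The outer inequality bounds $J(K_t)-\varphi_t$ by $Lr_t/2-L^2r_t^2/4\le\frac14$. The right inequality, with $\hat K_t$ as a candidate in the definition of $\varphi_{t+1}$, bounds the change of the envelope. Thus
$$J(K_t)\le\varphi_t+\frac14,\qquad\varphi_{t+1}\le\varphi_t-\frac{\alpha\epsilon_t^2}{4}+\frac{\rho\alpha^2L^2}{8}.\tag{16}$$

Suppose $K_0,\dots,K_t\in\mathcal K_0^{\nu-1}$ with $t\le T$. The next step has $\|H\|_\infty\le a\alpha L/2\le\frac14$ in Lemma 2. Hence $K_{t+1}$ is stabilizing and $J(K_{t+1})\le J(K_t)+\alpha L^2/2\le\nu$. Now (16) gives
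$$J(K_{t+1})\le\varphi_{t+1}+\tfrac14\le J(K_0)+\tfrac18+\tfrac14\le\nu-1.$$
Induction proves the stability claim.

*Rate.* The function $J$ is semialgebraic by the Tarski–Seidenberg theorem. It is locally weakly convex by (5), so its limiting and Clarke subdifferentials agree. The Łojasiewicz inequality [23, Th. 3.1] states that near each critical point $\bar K$ of a continuous subanalytic function,
$$|J(K)-J(\bar K)|^\theta\le\bar c\,\operatorname{dist}(0,\partial J(K))$$
for some $\theta\in[0,1)$ and $\bar c>0$, with the convention $0^0=0$. After shrinking the neighborhood, the inequality also holds with exponent one. That version holds near noncritical points too, because the right side is locally bounded away from zero there.

Covering the compact set $\mathcal K_0^\nu$ by finitely many such neighborhoods gives a finite set $\mathcal V\subset\mathbb R$ and a constant $c_1$ with
$$\operatorname{dist}(J(K),\mathcal V)\le c_1\operatorname{dist}(0,\partial J(K))\qquad\text{on }\mathcal K_0^\nu.$$
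Since $\epsilon_t$ is the norm of a subgradient at $\hat K_t$, we have $\epsilon_t\le L/2$. Using $\varphi_t=J(\hat K_t)+\epsilon_t^2/(2\rho)$, we obtain
$$\operatorname{dist}(\varphi_t,\mathcal V)\le c_2\epsilon_t,\qquad c_2=c_1+L/(4\rho).$$

Let $\epsilon=\min_{t\le T}\epsilon_t$. If $\epsilon^2\le\rho\alpha L^2$, the claim holds. Otherwise (16) gives $\varphi_{t+1}\le\varphi_t-\alpha\epsilon_t^2/8$ for all $t\le T$.

For $i\ge0$, consider the indices $t\le T$ with $2^i\epsilon\le\epsilon_t<2^{i+1}\epsilon$. Their values $\varphi_t$ lie in $\#\mathcal V$ intervals of length $4c_22^i\epsilon$ and are at least $\alpha4^i\epsilon^2/8$ apart. If any such index exists, then $\alpha2^i\epsilon\le\alpha L/2\le1$. Their number is therefore at most
$$\#\mathcal V\Big(1+\frac{32c_2}{\alpha2^i\epsilon}\Big)\le\frac{\#\mathcal V\,(1+32c_2)}{\alpha2^i\epsilon}.$$
Summing over $i$ gives $T+1\le2\,\#\mathcal V\,(1+32c_2)/(\alpha\epsilon)$, which is the remaining bound. ∎
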